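# Restricted-dimension minimization in almost linear memory: a polynomial-time bound for piecewise linear functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgradient descent minimizes a nonsmooth convex function of $d$ variables while storing a single point, but its running time is polynomial in the inverse of the error $\varepsilon$. When the dimension is restricted, cutting-plane methods need time only polynomial in $d$ and $\log(1/\varepsilon)$. They pay for this by storing a $d\times d$ matrix.

This text shows that the matrix need not be stored when the function is the maximum of any number of affine functions with $b$-bit integer coefficients. Let $L=b+\lceil\log_2(d/\varepsilon)\rceil$. For every fixed $\delta\in(0,1/2]$ we give a randomized algorithm that finds an $\varepsilon$-minimizer over the unit cube from exact function values, in time $(dL)^{O(1/\delta)}$ and with $O(d^{1+\delta}L^2)$ bits of memory. In particular, integer-valued submodular functions can be minimized in randomized weakly polynomial time with memory almost linear in the size of the ground set.

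The proof rests on a geometric theorem that holds for every norm: a suitably sampled section of dimension about $d^\delta$ sees the curvature of the norm in all $d$ directions.

## 1 Introduction: Convex optimization with little memory

### 1.1 Piecewise linear functions

**Definition 1.1 (Piecewise linear function).** A function $f:\mathbb R^d\to\mathbb R$ is **$b$-bit piecewise linear** if
$$f(x)=\max_{i\in I}\,\big(\langle a_i,x\rangle+c_i\big),$$
where the entries of $a_i$ and the numbers $c_i$ are integers of absolute value at most $2^b$. The set $I$ may be exponentially large.

Examples include the $L_1$ regression loss and the hinge loss on integer data, the support function of an integer polytope, and the Lovász extension of an integer-valued submodular function.

### 1.2 Oracles, time and memory

The pieces of $f$ are not given. An algorithm submits a rational point of $[0,1]^d$ to an oracle and receives the exact value of $f$. A standard first-order oracle supplies this value along with a subgradient.

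**Definition 1.2 (Time and memory).** The **time** of an algorithm is its number of bit operations and oracle calls. Its **memory** is its total work space in bits. Random bits that the algorithm wants to use again must be stored.

We write $f^*=\min_{[0,1]^d}f$. An **$\varepsilon$-minimizer** is a point $x\in[0,1]^d$ with $f(x)\le f^*+\varepsilon$.

## 2 Subgradient descent and its alternatives

### 2.1 Convergence results

Sales [1] asks whether restricting the dimension improves the error of subgradient descent, and proves a final iterate bound of $O(1/\sqrt T)$ after $T$ steps when $d=1$. Beretta, Cesari, Colomboni and Paudice [2] show that the best constant step size gives error of order $\sqrt{\min(d,\log T)/T}$. In these results, restricting the dimension saves only a logarithmic factor.

Cutting-plane methods gain much more from a restricted dimension. The ellipsoid method [3] and the random walk method of Bertsimas and Vempala [4] run in time polynomial in $d$ and $\log(1/\varepsilon)$, but keep at least order $d^2$ numbers.

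### 2.2 Memory results

Woodworth and Srebro [5] ask whether polynomially many queries suffice at high accuracy with nearly the memory of subgradient descent.

Small memory is known to cost a polynomial factor in queries [6, 7]. Recursive cutting planes reduce the memory by a factor $p$, but raise the query count to roughly its $p$th power [8]. If only a separation oracle is available, Blanchard [9] proves that memory $d^{1+\delta}$ with $\delta<1/4$ forces a polynomial dependence on $1/\varepsilon$ for $\varepsilon\ge e^{-d^{o(1)}}$, even for randomized algorithms.

### 2.3 Goals of this work

We obtain polynomial time with memory $d^{1+\delta}$, up to factors of $L$, for the functions of Definition 1.1. We know of no published polynomial-time algorithm for this class with memory polynomially below $d^2$. The result does not settle the question of [5] as posed, which concerns deterministic algorithms, all convex Lipschitz functions and memory $\tilde O(d)$. The degree of our polynomial is also far too large for practical use.

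The algorithm keeps a matrix that describes the shape of the current sublevel set. Each row is the jump of a gradient across a kink. All $d$ kinks are found in a few subspaces of dimension about $d^\delta$, so their locations take about $d^{1+\delta}$ numbers. A row is recomputed from its location whenever it is needed. The main step, Theorem 3.2, is to prove that such small subspaces are enough.

Several other ingredients are known. The outer loop is pure adaptive search [10], and rows are selected by the exchange procedure for barycentric spanners [11]. Sampling uses a lattice walk [12]. Linear algebra is done modulo small primes, as in other small-space solvers [13]. Claim 3.2.5 is a self-concordance inequality in the sense of [14], here holding at random points.

## 3 Upper bound for time and memory

**Theorem 3.1.** *Fix $\delta\in(0,1/2]$. There is a randomized algorithm that, given $d$, $b$, $\varepsilon\in(0,1/2]$ and a value oracle for a $b$-bit piecewise linear function, returns an $\varepsilon$-minimizer with probability at least $2/3$. With $L=b+\lceil\log_2(d/\varepsilon)\rceil$, its time is at most $C_\delta(dL)^{C/\delta}$ and its memory is at most $C_\delta\,d^{1+\delta}L^2$. Here $C$ is absolute and $C_\delta$ depends only on $\delta$.*

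**Corollary 3.1.1.** *Let $g$ be a submodular function on a $d$-element set, with integer values in $[-B,B]$, given by a value oracle. A minimizer of $g$ can be found with probability at least $2/3$ in time polynomial in $d$ and $\log B$, with $O(d^{1+\delta}\log^2(2dB))$ bits of memory.*

*Proof.* Normalize $g(\emptyset)=0$. The Lovász extension $f$ is $O(\log 2B)$-bit piecewise linear, and $f(x)$ is the average of $g(\{j:x_j>t\})$ over $t\in[0,1]$; see [3]. By integrality, one of these level sets of a $\frac12$-minimizer is an exact minimizer. $\square$

**Conventions.** Constants $C$, and those in $O(L)$, may depend on $\delta$. By adding dummy variables we assume that $d$ is large in terms of $\delta$. A term $o(1)$ tends to zero as $d\to\infty$, uniformly in everything except $\delta$. Set
$$k=\lceil d^\delta\rceil,\quad q=\lceil16/\delta\rceil,\quad \sigma=d^{-12},\quad \tau=d^{-35},\quad \eta=d^{-70q-26}.$$

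Given a norm $N$ on $\mathbb R^d$, John's theorem provides a Euclidean norm $|\cdot|$ with
$$|x|/\sqrt d\le N(x)\le|x|.$$
Gradients, Hessians and Gaussian vectors in $\mathbb R^d$ refer to this Euclidean structure. It is used only in the analysis. The norm $\|\cdot\|_\infty$ and all bit lengths refer to the original coordinates.

### 3.1 Curvature along a random section

On $d\times(k+1)$ matrices define the norm
$$V(Z)=\mathbb E\,N(Z\Theta),\qquad \Theta\sim\mathcal N(0,I_{k+1}).$$
Let $Z$ have density proportional to $e^{-V}$, and write $Z=(Z',w)$, where $w$ is the last column. Independently, let $Y$ have density proportional to $e^{-N}$, and put $\xi=\sigma Y$.

For $0<\nu\le\sigma$, let $N_\nu$ be the convolution of $N$ with the density $\varphi_\nu$ of $\mathcal N(0,\nu^2I)$. Define
$$F(x)=\mathbb E_{\theta\sim\mathcal N(0,I_k)}N_\nu(x+Z'\theta),\qquad H=\nabla^2F,$$
$$x_i=\xi+i\tau w,\qquad M=M(\xi)=\sum_{i=0}^{q-1}H(x_i).$$

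**Theorem 3.2.** *For every norm $N$ and every $\nu\in(0,\sigma]$, we have $M\succeq\eta I$ with probability $1-o(1)$.*

*Proof.* Put
$$R=\eta(\eta I+M)^{-1},\qquad u=Rw.$$
If $M$ has an eigenvalue below $\eta$, then $\operatorname{tr}R>1/2$. It therefore suffices to prove $\mathbb E\operatorname{tr}R=o(1)$. We do this by computing the expected divergence of $u$ in two ways.

The function $V$ is 1-Lipschitz in the Frobenius norm. By Claim A.1, we change the law of $Z$ by only $o(1)$ in total variation if we take
$$Z=Z_0+\sigma G,$$
where $Z_0$ has density proportional to $e^{-V}$ and $G$ is an independent standard Gaussian matrix. We use this law throughout the proof. It is invariant under $Z\mapsto ZO$ for orthogonal $O$.

The variables $V(Z_0)$ and $N(Y)$ have Gamma distributions with shapes $d(k+1)$ and $d$. Also $\|Z_0\|_F\le2\sqrt d\,V(Z_0)$. Hence
$$\mathbb E|w|^2\le d^6,\qquad \mathbb E|Y|\le d^2. \tag{1}$$

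Let $\gamma(t)=\nabla F(\xi+tw)$, and let $P=\mathbb E_{t\sim\mathcal N(0,1)}[t\,\gamma(t)]$.

**Claim 3.2.1.** $\mathbb E\operatorname{div}_wu=\mathbb E\langle P,u\rangle+o(1)$.

*Proof.* The field $u$ is smooth, satisfies $|u|\le|w|$, and has derivatives of at most linear growth. Integration by parts in the last column of $Z_0$ gives
$$\mathbb E\operatorname{div}_wu=\mathbb E\langle P_0,u\rangle,\qquad P_0=\mathbb E_\Theta[\Theta_{k+1}\nabla N(Z_0\Theta)].$$
Similarly, $P=\mathbb E_{\Theta,g}[\Theta_{k+1}\nabla N(Z_0\Theta+a)]$, where $a=\xi+\sigma G\Theta+\nu g$ and $g$ is standard Gaussian.

Given $\Theta$, the vector $a$ is independent of $Z_0$. Shifting $Z_0\Theta$ by $a$ amounts to shifting $Z_0$ by $a\Theta^T/|\Theta|^2$, so Claim A.1(b) applies with $\kappa=1/|\Theta|$. Using Cauchy–Schwarz and $|\nabla N|\le1$,
$$\mathbb E|P-P_0|^2\le2\,\mathbb E|\nabla N(Z_0\Theta+a)-\nabla N(Z_0\Theta)|\le4d\,\mathbb E\frac{|a|}{|\Theta|}\le8\sigma d^3.$$
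Together with (1), this proves the claim. $\square$

**Claim 3.2.2.** There are deterministic scalars $\omega_i$ with $|\omega_i|\le C\tau^{-q}$ such that
$$\mathbb E\Big|P-\sum_{i<q}\omega_iH(x_i)w\Big|^2\le Cd^{-8}.$$

*Proof.* Expand $\gamma=\sum_l\gamma_lh_l$ in the orthonormal Hermite polynomials $h_l$. By rotation invariance, we may write $Z=\bar ZO$ with $O$ Haar distributed, and condition on $\bar Z$ and $\xi$. Then
$$\gamma_l=\mathbb E_\Theta[\psi(\Theta)\,h_l(\langle\Theta,e\rangle)],$$
where $\psi(\Theta)=\nabla N_\nu(\xi+\bar Z\Theta)$ has length at most 1 and $e$ is uniform on the sphere in $\mathbb R^{k+1}$.

The functions $h_l(\langle\cdot,e\rangle)$ and $h_l(\langle\cdot,e'\rangle)$ have inner product $\chi^l$, where $\chi=\langle e,e'\rangle$. The average over $e$ of the projection onto $h_l(\langle\cdot,e\rangle)$ therefore has Hilbert–Schmidt norm $(\mathbb E\chi^{2l})^{1/2}$, with $e,e'$ independent. If $\psi_l$ is the degree $l$ Hermite component of $\psi$, it follows that
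$$\mathbb E_e|\gamma_l|^2\le(\mathbb E\chi^{2l})^{1/2}\|\psi_l\|^2.$$
For $l>q$ we have $l^{2q+2}\chi^{2l}\le C\chi^{2q}(1-\chi^2)^{-2q-2}$. Since $\chi^2$ has the $\mathrm{Beta}(1/2,k/2)$ distribution, the right side has mean at most $Ck^{-q}$. As $\sum_l\|\psi_l\|^2\le1$,
$$\mathbb E\sum_{l>q}l^{q+1}|\gamma_l|^2\le Ck^{-q/2}\le Cd^{-8}. \tag{2}$$

Write $\gamma'=p+r$, where $p$ comes from the terms $l\le q$ and has degree less than $q$. The sum in (2) bounds the squared Gaussian $L^2$ norms of $r,\dots,r^{(q)}$. Up to a constant, it therefore bounds $\sup_{[0,1]}|r^{(j)}|^2$ for $j<q$.

Let $\mathcal I$ denote polynomial interpolation at $0,\tau,\dots,(q-1)\tau$. Gaussian integration by parts gives
$$P=\mathbb E_t\gamma'=\mathbb E_tp=\mathbb E_t\,\mathcal I\gamma'-\mathbb E_t\,\mathcal Ir.$$
Since $\gamma'(i\tau)=H(x_i)w$, the first term has the required form, with $\omega_i$ the Gaussian mean of the $i$th Lagrange polynomial. Newton's interpolation formula bounds the second term by $C\max_{j<q}\sup_{[0,1]}|r^{(j)}|$, with no dependence on $\tau$. Now apply (2). $\square$

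In the next three claims, $\mathbb E'$ is the expectation conditional on $Z_0$ and $w$.

**Claim 3.2.3.** Let $j\ge0$ be bounded in terms of $\delta$, let $v$ be a fixed unit vector, and let $s$ be a fixed number. Then
$$\mathbb E'\|\partial_v^jH(x_i+sv)\|_F^2\le Cd\,\sigma^{-2j-2}.$$

*Proof.* Condition also on $\xi$, so that $x=x_i+sv$ is fixed. Let $G'$ be the first $k$ columns of $G$, and let $D$ be a product of $j+1$ derivatives in unit directions. With $\theta,\theta'$ independent,
$$|D\nabla F(x)|^2=\mathbb E_{\theta,\theta'}\big\langle D\nabla N_\nu(x+Z'\theta),\,D\nabla N_\nu(x+Z'\theta')\big\rangle.$$
Let $s_0$ be the least singular value of the $k\times2$ matrix $(\theta,\theta')$. The pair $(G'\theta,G'\theta')$ has the law of $(s_0g,s_0g')$ plus an independent pair, where $g,g'$ are independent standard Gaussian vectors.

Integrate by parts $j+1$ times in each of $g$ and $g'$. Since $|\nabla N_\nu|\le1$, the mean of the inner product is at most $C(\sigma s_0)^{-2j-2}$. Finally $\mathbb Es_0^{-2j-2}\le C$, because this moment is finite for $k=2j+4$ and $s_0$ increases when rows are added. Summing over the $d$ columns of $\partial_v^jH$ gives the claim. $\square$

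For $\mu\ge\eta$ put $R_\mu=\mu(\mu I+H)^{-1}$. The obvious bound on its derivative has a factor $1/\mu$. The next claim removes that factor on average.

**Claim 3.2.4.** For every fixed unit vector $v$, we have $\mathbb E'\|\partial_vR_\mu(x_i)\|_F\le Cd^3\sigma^{-2}$.

*Proof.* Let $\rho=\sigma^2$, and regard $H$ and $R_\mu$ as functions of $s\in[0,\rho]$ along $x_i+sv$. Shifting $\xi$ by $sv$ changes its density by a factor of at most 3. It is thus enough to prove
$$\mathbb E'\int_0^\rho\|R_\mu'\|_F\,ds\le Cd^3. \tag{3}$$
Let $\tilde H$ be the Taylor polynomial of $H$ at $s=0$ of degree $J=20q+10$, and put
$$E=\max_{[0,\rho]}\big(\|H-\tilde H\|_F+\|H'-\tilde H'\|_F\big),\qquad S=\int_0^\rho\|H'\|_F\,ds.$$
By Taylor's theorem and Claim 3.2.3, the conditional $L^2$ norm of $E$ is at most $C\sqrt d\,\sigma^{J-2}\le\eta^3$. That of $S$ is at most $C\sqrt d$.

**Case 1: $E\le\eta/2$.** The matrix $\tilde R=\mu(\mu I+\tilde H)^{-1}$ has norm at most 2. Each of its entries is a rational function of degree at most $Jd$, so it has at most $2Jd$ intervals of monotonicity. Summing their total variations gives $\int\|\tilde R'\|_F\le8Jd^3$.

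We also have $\|R_\mu-\tilde R\|\le2E/\mu$ and $R_\mu'=-R_\mu H'R_\mu/\mu$, with the same formula for $\tilde R'$. Hence
$$\int_0^\rho\|R_\mu'\|_F\,ds\le8Jd^3+6E(S+1)/\eta^2. \tag{4}$$

**Case 2: $E>\eta/2$.** The integral is at most $S/\eta\le2ES/\eta^2$, so (4) holds again.

Taking expectations in (4) proves (3). $\square$

Let $\mathcal T_i=\nabla^3F(x_i)$, and write $\|y\|_M^2=y^T(\eta I+M)y$.

**Claim 3.2.5.** There are random variables $\Gamma_i$ with $\mathbb E'\Gamma_i\le Cd^{28}\log d$ such that, for all $y$ and $y'$,
$$|\mathcal T_i[y',y,y]|\le\Gamma_i\,d^{3/2}\eta^{-1/2}\,\|y'\|_M\|y\|_M^2.$$

*Proof.* Set
$$\Gamma_i=\|\mathcal T_i\|_F+9\sum_\mu\sum_v\|\partial_vR_\mu(x_i)\|_F,$$
where $v$ runs over a fixed orthonormal basis and $\mu$ runs over the numbers $\eta,2\eta,4\eta,\dots$ up to 1. Claims 3.2.3 and 3.2.4 bound its mean.

Work in an eigenbasis of $H(x_i)$, with eigenvalues $\lambda_a$, and put $\mu_a=\eta+\lambda_a$. The tensor $\mathcal T_i$ is symmetric, so we may order the indices of any entry such that $\mu_a\le\mu_b\le\mu_c$.

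If $\mu_b\le1$, choose $\mu\in(\mu_b/2,\mu_b]$ from the list above. The identity
$$(\partial_cR_\mu)_{ab}=-\frac{\mu\,(\mathcal T_i)_{abc}}{(\mu+\lambda_a)(\mu+\lambda_b)}$$
gives $|(\mathcal T_i)_{abc}|\le\Gamma_i\mu_b$. If $\mu_b>1$, the same bound follows from $\Gamma_i\ge\|\mathcal T_i\|_F$. In both cases,
$$|(\mathcal T_i)_{abc}|\le\Gamma_i\sqrt{\mu_a\mu_b\mu_c/\eta}.$$
Apply Cauchy–Schwarz in each index, and use $H(x_i)\preceq M$. $\square$

We now compute the divergence directly. The function $F$ does not depend on $w$, so the derivative of $M$ in $w$ is the symmetric tensor $\sum_ii\tau\,\mathcal T_i$. Therefore
$$\operatorname{div}_wu=\operatorname{tr}R-\sum_{i<q}i\tau\sum_{y}\mathcal T_i[u,y,y],$$
where $y$ runs over a basis that is orthonormal for $\|\cdot\|_M$.

Since $\|u\|_M\le\sqrt\eta\,|w|$, Claim 3.2.5 bounds the absolute value of the double sum by $q\tau d^{5/2}|w|\sum_i\Gamma_i$. By (1), this has mean $O(d^{-3/2}\log d)$. Claims 3.2.1 and 3.2.2 then give
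$$\mathbb E\operatorname{tr}R=\sum_{i<q}\omega_i\,\mathbb E\langle H(x_i)w,u\rangle+o(1).$$
Finally,
$$|\langle H(x_i)w,u\rangle|\le\|H(x_i)\|^{1/2}\,|w|\,\|u\|_M\le\sqrt\eta\,\|H(x_i)\|^{1/2}|w|^2.$$
By Claim 3.2.3 and (1), the sum is at most $C\tau^{-q}\sqrt\eta\,d^{49/4}=Cd^{-3/4}$. Thus $\mathbb E\operatorname{tr}R=o(1)$. $\square$

### 3.2 Kinks along a random section

Now let $N(x)=\max_l\langle p_l,x\rangle$ be polyhedral, with no redundant pieces. A **wall** is a $(d-1)$-dimensional face on which two pieces $p_l,p_{l'}$ are active. Its **jump** is $\Delta=p_{l'}-p_l$, and $n=\Delta/|\Delta|$ is its unit normal. Set
$$\Lambda=\frac{d^2}{\eta\sigma^3},\qquad\alpha=\frac{\eta}{8q\Lambda^2}=d^{-O(1/\delta)}.$$

A **frame** is a triple $(Z,\xi,z)$. Here $Z$ and $\xi$ are as in Theorem 3.2. The vector $z$ is independent of them and lies within distance $1/\Lambda$ of $\sigma^2Y'$, where $Y'$ has the law of $Y$.

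A **probe** of the frame chooses $i$ uniformly from $\{0,\dots,q-1\}$, a vector $\theta\sim\mathcal N(0,I_k)$, and $\zeta$ uniformly from $[-1,1]$. It forms the offset $y=x_i+Z'\theta$. It returns the wall at which the slope of $s\mapsto N(y+sz)$ jumps over $\zeta$, if this happens for some $s\in(0,1)$. When no wall is returned we put $n=0$.

**Theorem 3.3.** *With probability $1-o(1)$ over the frame, every unit vector $v$ satisfies*
$$\Pr_{\rm probe}\big(|\langle n,v\rangle|\ge\alpha\big)\ge\alpha.$$

*Proof.* We work on the event $|z|\le\sigma^{3/2}$, which has probability $1-o(1)$. For each $s\in[0,1]$, the laws of $\xi+sz$ and $\xi$ then differ by $o(1)$ in total variation. Theorem 3.2 and Markov's inequality show that, with probability $1-o(1)$,
$$\int_0^1M(\xi+sz)\,ds\succeq\tfrac34\eta I. \tag{5}$$

The distributional Hessian of $N$ is the sum over walls of $\Delta\Delta^T/|\Delta|$ times surface measure. Call a wall **transversal** if $|\langle n,z\rangle|\ge1/\Lambda$. Split the left side of (5) as $W_\nu+B_\nu$, the contributions of the transversal walls and of the others.

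By Claim A.1(a), a fixed wall fails to be transversal with probability at most $2/(\Lambda\sigma^2)$. The density of $\xi+sz$ is at most 3 times that of $\xi$. Claim A.1(b) gives $\mathbb E\operatorname{tr}\nabla^2N_\nu(\xi+a)\le2d/\sigma$ for every fixed $a$. Consequently
$$\mathbb E\big[\operatorname{tr}B_\nu;\ |z|\le\sigma^{3/2}\big]\le3q\cdot\frac{2}{\Lambda\sigma^2}\cdot\frac{2d}{\sigma}=o(\eta).$$

For the transversal walls define
$$\Omega(y)=\sum\frac{\Delta\Delta^T}{|\langle\Delta,z\rangle|},\qquad W=\sum_{i<q}\mathbb E_\theta\,\Omega(x_i+Z'\theta),$$
where the first sum runs over the transversal walls crossed by the segment $y+[0,1]z$. For $x$ in a wall, the map $(x,s)\mapsto x-sz$ has Jacobian $|\langle n,z\rangle|$. Hence $W_\nu$ is given by the formula for $W$, with $\Omega*\varphi_\nu$ in place of $\Omega$.

Since $\Omega$ is bounded and $\xi$ has a density, $W_\nu\to W$ in probability as $\nu\to0$. All previous estimates are uniform in $\nu$. Taking $\nu$ small, we conclude from (5) that $W\succeq\frac12\eta I$ with probability $1-o(1)$.

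Given $y$, a probe returns each crossed wall with probability $|\langle\Delta,z\rangle|/2$. For a transversal wall,
$$\frac{\langle\Delta,v\rangle^2}{|\langle\Delta,z\rangle|}\le\Lambda^2|\langle\Delta,z\rangle|\,\langle n,v\rangle^2.$$
Thus $\eta/2\le v^TWv\le2q\Lambda^2\,\mathbb E_{\rm probe}\langle n,v\rangle^2$, so $\mathbb E_{\rm probe}\langle n,v\rangle^2\ge2\alpha$. As $|\langle n,v\rangle|\le1$, the theorem follows. $\square$

### 3.3 Short descriptions of preconditioners

Let $K=K(\lambda)=\{x\in[0,1]^d:f(x)\le\lambda\}$, and let $c$ be an interior point of $K$. Suppose that $\lambda$ and the entries of $c$ are dyadic rationals of $O(L)$ bits. Let $N$ be the norm with unit ball
$$\mathcal B=(K-c)\cap(c-K).$$
Each piece of $N$ is, up to sign, the normal of a constraint of $K$ divided by its slack at $c$. It is therefore a vector of $O(L)$-bit integers divided by one $O(L)$-bit integer, and
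$$\|x\|_\infty\le N(x)\le2^{O(L)}\|x\|_\infty.$$
Membership in $\mathcal B$ takes at most two oracle calls. At a dyadic point of $O(L)$ bits, bisection and continued fractions compute $N$ exactly. We write $N^*$ for the dual norm, so that $|\Delta|\le N^*(\Delta)\le\sqrt d\,|\Delta|$.

**Definition 3.1.** A $d\times d$ matrix $A$ with $O(L)$-bit dyadic entries is a **$Q$-preconditioner** for $N$ if
$$N(x)/Q\le\|Ax\|_\infty\le QN(x)\quad\text{for all }x.$$
A **short description** of $A$ is a string of $O(dkL^2)$ bits from which any entry can be computed deterministically, using the oracle, in time $(dL)^{O(1)}$ and memory $O(dkL^2)$.

Given a short description, Claim A.2 lets us apply $A^{-1}$ to a vector. Running Claim A.3 in the coordinates $Ax$, we can then sample from $e^{-N}$ and $e^{-V}$ in time polynomial in $d$, $L$ and $Q$. Values of $V$ are estimated by averaging over fresh samples of $\Theta$.

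**Theorem 3.4.** *Let $Q\le(dL)^{O(1/\delta)}$ and $\beta\ge(dL)^{-O(1)}$. From a short description of a $Q$-preconditioner for $N$, one can compute, with probability at least $1-\beta$, a short description of a $Q_0$-preconditioner for $N$, where $Q_0=2d^4/\alpha$. This takes time $(dL)^{O(1/\delta)}$ and memory $O(dkL^2)$. The new description does not refer to the old one.*

The point is that $Q_0$ does not depend on $Q$, so the construction can be repeated without loss.

*Proof.* We first pass to finite precision. Round $z$ to $O(L)$ bits, as the definition of a frame allows. Then keep $Z,\xi,\theta,\zeta$ and the offset $y$ to $L'$ binary places, where $L'$ is a larger multiple of $L$.

A rounded probe locates a minimizer of $N(y+sz)-\zeta s$ on $[0,1]$ by bisection. It takes coordinate difference quotients of $N$ just before and just after this minimizer, and subtracts them. At a rational point of $O(L)$ bits, inactive pieces lie at least $2^{-O(L)}$ below active ones. So, with sufficiently small increments of $O(L)$ bits, the computation returns the exact jump whenever the slope passes over $\zeta$ in the relative interior of a wall. In other cases it returns some vector with $O(L)$-bit rational entries, which will do no harm.

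**Claim 3.4.1.** For a suitable $L'=O(L)$, the probability, over both frame and probe, that the ideal probe returns a wall and the rounded probe misses its jump is at most $\alpha/100$.

*Proof.* In this proof the constants in $O(L)$ do not depend on $L'$. Except with probability $\alpha/1000$, all entries of $Z,\xi,\theta$ are at most $2^{O(L)}$ in absolute value. Rounding then moves the offset by at most $h=2^{O(L)-L'}$ in each coordinate.

The slopes $\langle p_l,z\rangle$ take at most $2^{O(L)}$ values. Rounding therefore moves $\zeta$ onto or past one of them with probability at most $2^{O(L)-L'}$.

Fix $z$ and $\zeta$. The offsets for which the probe meets the relative interior of a given wall and returns it form a convex set. Indeed, this set is either empty or that relative interior minus $(0,1)z$. It therefore suffices that the $2d$ offsets $y\pm dh\,e_j$ return the same wall as $y$, where $e_j$ are the original coordinate vectors.

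Consider the plane $y+\operatorname{span}(z,e_j)$. The pairs $(\langle p_l,z\rangle,\langle p_l,e_j\rangle)$ take at most $2^{O(L)}$ values. For almost every $y$, no two pieces coincide on this plane, so at most one piece with each such pair is ever active there. As the offset moves in direction $e_j$, at most $2^{O(L)}$ different walls are thus returned, each on an interval.

By Claim A.1(a), the conditional density of $\xi$ along this direction is at most $2^{O(L)}$. The offset lies within $dh$ of an endpoint of one of the intervals with probability at most $2^{O(L)}h$. Sum over $j$ and take $L'$ large enough. $\square$

Call a rounded frame **good** if, for every unit vector $v$, a rounded probe returns a nonzero $\Delta$ with $|\langle\Delta,v\rangle|\ge\alpha|\Delta|$ with probability at least $\alpha/2$. By Theorem 3.3, Claim 3.4.1 and Markov's inequality, a frame sampled with small constant total variation error is good with probability at least $1/2$. Store $m=\lceil\log_2(3/\beta)\rceil=O(L)$ independent frames. At least one is good, except with probability $\beta/3$.

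A **candidate row** is produced by probing a uniformly chosen stored frame and scaling the result $\Delta$. If $\Delta=0$, the row is zero. Otherwise, take the maximum of $|\langle\Delta,Y\rangle|/N(Y)$ over $O(L)$ fresh samples $Y$ from $e^{-N}$. Each ratio is at most $N^*(\Delta)$.

By Claim A.1(a) and Markov's inequality, $|\langle\Delta,Y\rangle|\ge|\Delta|/4$ and $N(Y)\le8d$ hold together with probability at least $5/8$. Allowing for sampling error, each ratio exceeds $N^*(\Delta)/(40d^{3/2})$ with probability at least $1/2$. We thus obtain a power of two between $N^*(\Delta)$ and $d^2N^*(\Delta)$, with failure probability below any prescribed $2^{-O(L)}$.

Divide $\Delta$ by this number and round to $O(L)$ bits. The resulting row $r$ has $N^*(r)\le2$. If one frame is good, then for every unit vector $v$,
$$\Pr\big(|\langle r,v\rangle|\ge\alpha/d^3\big)\ge\alpha/(3m). \tag{6}$$

Start from the identity matrix $A$, whose rows $A_j$ have dual norm at most 1. For each candidate, write $r=\sum_jt_jA_j$, computing the $t_j$ one at a time by Claim A.2. If some $|t_j|>2$, replace $A_j$ by $r$. Stop when $\lceil CmL/\alpha\rceil$ consecutive candidates cause no replacement.

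Each replacement at least doubles $|\det A|$. All entries are at most $2^{O(L)}$ in absolute value, so there are $O(dL)$ replacements. In particular, we can make all scaling estimates correct except with total probability $\beta/3$.

Suppose the current matrix has a unit vector $v$ with $\|Av\|_\infty<\alpha/(2d^4)$. Then any row satisfying the event in (6) causes a replacement. For $C$ large, the probability of stopping at such a matrix is at most $\beta/3$. Outside the three failure events,
$$\frac{\alpha}{2d^4}N(x)\le\|Ax\|_\infty\le2N(x).$$

The description consists of $c$, $\lambda$, the $m$ frames and, for each replaced row, its frame index, its probe $(i,\theta,\zeta)$ and its scale. This takes $O(mdkL)=O(dkL^2)$ bits. A row is recovered by repeating its probe, which uses only these data and the oracle. $\square$

### 3.4 The algorithm

We may take $\varepsilon$ to be a power of two. Let $T=CdL$ with $C$ large, and let $\beta=1/(100T)$. All sampling below has total variation error at most $\beta$.

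**Algorithm 1: SectionSearch**

---

$c\leftarrow(\frac12,\dots,\frac12)$, $\ \lambda\leftarrow(d+1)2^b$, $\ A\leftarrow I$

**for** $t$ *in* $1\dots T$ **do**

1. Using $A$, sample two independent uniform points of $K(\lambda)$, rounded within the cube to $O(L)$ bits.
2. $c\leftarrow$ the point with the smaller value of $f$.
3. $\lambda\leftarrow$ the larger value plus $\varepsilon/(200d)$, rounded to $O(L)$ bits.
4. Using Theorem 3.4, replace $A$ by a preconditioner for the new $c$ and $\lambda$.

**end**

**return** the best point sampled

---

If a subroutine exceeds the time or memory allowed by the analysis, the algorithm stops and returns its best point so far.

*Proof of Theorem 3.1.* Couple the sampled points with exact uniform points. If an exact point has value at most $f^*+\varepsilon/2$, its rounding is an $\varepsilon$-minimizer and we are done. Until then we maintain two properties:

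- $K-K\subseteq(8d^2/\beta)\,\mathcal B$;
- $A$ is a $Q_0$-preconditioner for $N$.

Both hold initially. Together they show that the gauge $U$ of $K-c$ is within a polynomial factor of $\|Ax\|_\infty$, so we can sample $Y$ from $e^{-U}$. If $r$ is uniform on $[0,1]$, then $c+r^{1/d}Y/U(Y)$ is uniform in $K$. This implements step 1.

Let $K'$ be the sublevel set at the larger of the two exact values. Let $X$ be the other point; given $K'$, it is uniform in $K'$. Level sets above $f^*$ have zero volume, so $\operatorname{vol}K'/\operatorname{vol}K$ can be coupled to equal the maximum of two independent uniform variables whenever we are not yet done.

**The shape changes by a polynomial factor.** Except with probability $\beta$, we have $\operatorname{vol}K'\ge\beta\operatorname{vol}K$. A one-dimensional marginal of the uniform distribution on $K$ has density at most $d$ divided by the corresponding width. Comparing widths gives
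$$K-K\subseteq(d/\beta)(K'-K'). \tag{7}$$

**The new center is deep.** Let $g$ be the centroid of $K'$. Except with probability $\beta$, the point $X$ lies in $g+(1-\beta/d)(K'-g)$. Since $K'-K'\subseteq(d+1)(K'-g)$,
$$X+\frac{\beta}{2d^2}(K'-K')\subseteq K'. \tag{8}$$

**Rounding is harmless.** The level of $K'$ exceeds $f^*+\varepsilon/2$. Shrinking the unit cube towards a minimizer shows that $K'$ contains a cube of side $2^{-O(L)}$. With enough bits, rounding $X$ therefore loses at most a factor 2 in (8).

The new $\lambda$ exceeds the level of $K'$ by an amount between 0 and $\varepsilon/(100d)$. By convexity, the new $K$ contains $K'$ and lies in its dilation by $1+1/(50d)$ about a minimizer. This restores the first property.

By (7) and (8), the old and new norms differ by a factor $(d/\beta)^{O(1)}$. The old matrix is thus a $(dL)^{O(1/\delta)}$-preconditioner for the new norm, and Theorem 3.4 restores the second property.

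**The algorithm succeeds.** Each round fails with probability at most $5\beta$, for a total of $1/20$. On the event that no round has failed and we are not done, the expected volume shrinks in each round by a factor of at most $\frac23e^{1/50}<0.7$. On that event the volume also remains at least $2^{-O(dL)}$. For $C$ large, the event has probability below $1/10$ after $T$ rounds.

Only two short descriptions are stored at any time. The precision of $c$ and $\lambda$ is the same in every round, so bit lengths do not grow. The memory is $O(dkL^2)=O(d^{1+\delta}L^2)$, and the time is $(dL)^{O(1/\delta)}$. $\square$

## 4 Future directions

Theorem 3.2 holds for every norm. Piecewise linearity is needed to read curvature from the oracle, through exact gradient jumps. A similarly accurate way to read the curvature of an arbitrary convex function would be the main step towards extending Theorem 3.1 to all convex Lipschitz functions.

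The exponent $O(1/\delta)$ comes from the interpolation in Claim 3.2.2. We do not know whether sections of polylogarithmic dimension already give polynomial conditioning, which would bring the memory down to $d\,L^{O(1)}$. We also do not know whether randomization is necessary.

## A Auxiliary facts

**Claim A.1.** Let $X$ be a random vector in $\mathbb R^d$ with a density.

(a) If its log-density is $\kappa$-Lipschitz, then $X$ and $X+a$ have density ratio at most $e^{\kappa|a|}$ and total variation distance at most $\kappa|a|$. Conditional densities on lines, and one-dimensional marginal densities, are at most $\kappa/2$.

(b) Suppose this total variation bound holds for all $a$, and let $\phi$ be convex and 1-Lipschitz. Then
$$\mathbb E|\nabla\phi(X+a)-\nabla\phi(X)|\le2d\kappa|a|.$$
If $\phi$ is smooth, then also $\mathbb E\operatorname{tr}\nabla^2\phi(X+a)\le2d\kappa$.

*Proof.* The first two statements of (a) are immediate. On a line, integrating $p(t)\ge p(s)e^{-\kappa|t-s|}$ gives $p(s)\le\kappa/2$. Marginals are mixtures of these conditional densities.

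For smooth $\phi$, the function $t\mapsto\mathbb E\,\partial_j\phi(X+a+te_j)$ is $2\kappa$-Lipschitz. This gives the trace bound. Integrate it along $a$, using $\|\nabla^2\phi\|\le\operatorname{tr}\nabla^2\phi$. The nonsmooth case follows by mollification. $\square$

**Claim A.2.** Given access to the entries of a $d\times d$ matrix of $O(L)$-bit integers, its determinant can be computed with polynomially many accesses and operations and $O(dL)$ bits of memory. If the matrix is nonsingular, the same holds for each coordinate of the solution of a linear system with an $O(L)$-bit right side.

*Proof.* Work modulo a prime $p>d$. Compute $\operatorname{tr}A^j$ for $j\le d$ by repeatedly applying $A$ to one basis vector at a time. This stores $O(d)$ residues, and Newton's identities then give $\det A$ modulo $p$.

The determinant has $O(dL)$ bits. Recover it by incremental Chinese remaindering over primes of $O(\log(dL))$ bits. Cramer's rule gives the last statement. $\square$

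**Claim A.3.** Let $U:\mathbb R^m\to\mathbb R$ be convex and positively homogeneous, with $\|y\|_\infty/Q\le U(y)\le Q\|y\|_\infty$. One can output, to $\ell$ binary places, a vector whose law is within total variation $\beta$ of the density proportional to $e^{-U}$.

This takes $\operatorname{poly}(m,Q,1/\beta,\ell)$ steps and $O(m(\ell+\log(mQ/\beta)))$ bits of memory. It suffices to evaluate $U$ with inverse polynomial error and failure probability.

*Proof.* Restrict the density to a cube of polynomial side, and discretize it on a lattice of inverse polynomial mesh. Since $U$ is Lipschitz and grows linearly, this costs at most $\beta/3$ in total variation.

By the theorem of Applegate and Kannan [12], the lazy nearest-neighbor Metropolis walk for a log-concave, log-Lipschitz density on such a lattice mixes in polynomial time. The walk stores only its current point. Sufficiently small inverse polynomial evaluation errors change its law by at most $\beta/3$. Finally, add a uniform point of the lattice cell, generated to the required precision. $\square$
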